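# Covert Communication With Mismatched Decoders Beyond Binary Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Tan bounded the covert capacity of binary-input channels under a prescribed decoding metric. We ask how much more can be sent with $N$ input symbols. Suppose that the metric is positive and that every transition probability to the receiver is at least $\omega>0$. We show that the covert mismatch capacity lies between multiples of $\rho^2$ and $\rho^2\log N$, where $\rho$ is an explicit maximum over pairs of inputs. The multiples depend only on $\omega$ and on two weight parameters of the warden, and the lower bound uses at most three symbols.

The logarithm is necessary. We construct channels with three outputs on which any $r$ inputs attain only a fraction $O(\log r/\log N)$ of the capacity, against a warden who cannot tell the non-innocent symbols apart. Both results also hold without covertness, where our converse improves on Somekh-Baruch's genie bound by a factor $\Omega(N^2/\log N)$ on these channels. Finally, we show that a formula for the covert erasures-only capacity with general inputs would determine the ordinary erasures-only capacity of every discrete memoryless channel.

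## I. Introduction

A covert sender must deliver a message while leaving a warden unsure whether anything was sent. Over $n$ uses of a memoryless channel, this typically limits the message to order $\sqrt n$ nats [2]–[4].

Zhang and Tan [1] studied this problem for a receiver whose decoding metric is fixed in advance. They obtained a lower bound from pulse position modulation (PPM), a single-letter upper bound, and an exact formula for the erasures-only metric. Their input alphabet consists of an innocent symbol and one other symbol. They present this restriction as a simplification and point to [3] for the treatment of larger alphabets.

With an optimal decoder, larger alphabets do cause little difficulty. Each non-innocent symbol contributes its own divergence to the throughput [3], [4]. If the warden cannot tell these symbols apart, the best one is enough. Similarly, without covertness, capacity never requires more inputs than there are outputs [5, Sec. 4.5]. For a mismatched decoder, we ask (i) *how much can a large input alphabet gain over a small one?* and (ii) *does the erasures-only formula extend beyond binary inputs?*

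Our contributions are the following. Throughout, $N$ is the input alphabet size and the metric is positive.

- We give a lower bound of order $\rho^2$ that uses the innocent symbol and at most two others (Theorem 1).
- For channels whose transition probabilities are at least $\omega>0$, we prove an upper bound of order $\omega^{-5}\rho^2\log N$, uniformly over metrics (Theorem 2). For fixed $\omega$ and fixed warden parameters, three symbols therefore attain a fraction $\Omega(1/\log N)$ of the capacity.
- We show that this order is tight with three outputs and $\omega=1/4$ (Theorem 3). In our example, attaining a fixed fraction of the capacity requires $N^{\Omega(1)}$ input symbols, with or without covertness.
- We express the ordinary erasures-only capacity of any discrete memoryless channel (DMC) as a minimum of covert erasures-only capacities (Theorem 4).

We do not determine the capacity exactly, and we do not optimize the key rate or the dependence on $\omega$.

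### A. Technical challenges and solutions

To gain from many inputs, we must fit $\log_2N$ independent data streams into three outputs without making any pair of inputs easy to distinguish. We give the streams geometrically different signal strengths and metric weights. A noise term common to all streams gives each of them the same small effective signal-to-noise ratio, and their rates add.

For the converse, single-letter auxiliary receivers of the kind used in [6] cannot give the right dependence on $N$, as Theorem 3(c) shows. We instead represent codewords by their vectors of metric values. Reliability forces *every* subcode to have small Bernoulli width compared with its $\ell_1$ diameter. Talagrand's minoration [7] then lets us shrink the diameter repeatedly while controlling the loss in size.

The metric may involve many scales, but each symbol needs to be charged at only $O(\log N)$ of them per output. This last step borrows the ball-growth counting used in metric embeddings [9].

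### B. Related works

Csiszár and Narayan [10] characterized when the mismatch capacity is positive. Lapidoth [11] showed that product codebooks can outperform ordinary random coding under mismatch. Our example uses such a product, in the form of a multilevel code [12]. Superposition coding can help even with binary inputs [13]. The related notion of mismatch capacity per unit cost was studied in [14].

Single-letter converses were given by Asadi Kangarshahi and Guillén i Fàbregas [15], whose method underlies the upper bound in [1], and by Somekh-Baruch [16], [6]. To our knowledge, the genie bound of [6] is the tightest of these. Like that bound, ours uses the fact that either of two codewords may be the transmitted one. Minoration has appeared before in a converse for the relay channel [17].

See [18] for a survey and [19] for a recent account of the state of the problem. A multi-letter capacity formula for the different setting of stochastic decoding is given in [20].

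### C. Outline

Sections II and III contain the preliminaries and the model. Section IV states the results. Sections V and VI prove the lower and upper bounds, and the appendices prove Theorems 3 and 4.

## II. Preliminaries

### A. Notation

Logarithms are natural unless a base is shown. We write $\mathbb D$ for KL divergence, $\chi_2$ for chi-squared divergence, and $H_b$ for binary entropy. For functions on a finite set, let $\langle f,g\rangle=\sum_y f(y)g(y)$ and $\operatorname{osc}(f)=\max f-\min f$. The *weight* of a word is its number of nonzero symbols. The constants $c_0,c_1,c_2$ are absolute.

### B. Preliminaries on Bernoulli processes

The *Bernoulli width* of a finite set $\mathcal T\subset\mathbb R^p$ is
$$
b(\mathcal T)=\mathbb E\max_{\mathbf t\in\mathcal T}\langle\boldsymbol\sigma,\mathbf t\rangle,
$$
where $\boldsymbol\sigma$ is uniform on $\{-1,1\}^p$. Let $\mathcal B_1$ and $\mathcal B_2$ be the unit balls of $\ell_1$ and $\ell_2$.

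**Lemma 1** (Talagrand; see [7, Ch. 4]). *There is $c_0\ge1$ such that, for every finite $\mathcal T\subset\mathbb R^p$ and every $r>0$, the set $\mathcal T$ is covered by at most $\exp(c_0b(\mathcal T)^2/r^2)$ translates of $c_0b(\mathcal T)\mathcal B_1+r\mathcal B_2$.*

This also follows from the Bednorz–Latała decomposition theorem [8] and Sudakov's Gaussian minoration.

## III. Problem Setting

### A. Model

The input alphabet $\mathcal X$ has $N\ge2$ symbols, including the innocent symbol $0$. Input $x$ produces the law $P_x$ on the receiver's finite alphabet $\mathcal Y$, where $d=|\mathcal Y|\ge2$. It produces the law $Q_x$ on the warden's finite alphabet.

For a distribution $\nu$ on $\mathcal X\setminus\{0\}$, put $Q_\nu=\sum_x\nu(x)Q_x$. We assume:

- (A1) $Q_\nu\ne Q_0$ for every $\nu$.
- (A2) $Q_x\ll Q_0$ for every $x$.
- (A3) $P_x\ll P_0$ for every $x$.

For $N=2$, these are the assumptions of [1]. We call the warden *symbol-blind* if $Q_x$ is the same for all $x\ne0$.

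### B. Code and mismatched decoder

A code assigns a word $\mathbf x(m,k)\in\mathcal X^n$ to each message $m\in\mathcal M$ and shared key $k\in\mathcal K$. The message and key are independent and uniform. Given a metric $\mathsf q:\mathcal X\times\mathcal Y\to(0,\infty)$, write
$$
g_x(y)=\log\mathsf q(x,y).
$$
The receiver knows $k$ and selects the message maximizing $\sum_i g_{x_i(m,k)}(y_i)$. Ties count as errors.

### C. Reliability and covertness criteria

A sequence of codes is *reliable* if its error probability, maximized over $(m,k)$, tends to zero. It is *$\delta$-covert* if the warden's output law $\widehat Q^n$, averaged over messages and keys, satisfies
$$
\limsup_{n\to\infty}\mathbb D(\widehat Q^n\Vert Q_0^{\otimes n})\le\delta .
$$

### D. Covert mismatch capacity

For $\delta>0$, the covert mismatch capacity $\mathsf C_{\mathsf q,\delta}$ is the supremum of $\liminf n^{-1/2}\log|\mathcal M|$ over reliable $\delta$-covert sequences with $\log|\mathcal K|=O(\sqrt n)$. Our upper bounds also hold for longer keys.

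The ordinary mismatch capacity $C_{\mathsf q}$ is defined with no key, no covertness constraint, and normalization by $n$. We write $\mathsf C_{\mathsf q,\delta}(\mathcal A)$ and $C_{\mathsf q}(\mathcal A)$ when the inputs are restricted to $\mathcal A\subseteq\mathcal X$. In the covert case, $\mathcal A$ always contains $0$.

## IV. Main Results

Define the weight parameters
$$
\underline t_\delta=\sqrt{\frac{2\delta}{\max_\nu\chi_2(Q_\nu\Vert Q_0)}},
\qquad
\bar t_\delta=\sqrt{\frac{2\delta}{\min_\nu\chi_2(Q_\nu\Vert Q_0)}}.
$$
For a symbol-blind warden, both equal the parameter $t_\delta$ of [1]. The metric enters our bounds only through
$$
\rho=\max_{x,x'\in\mathcal X}
\frac{\langle g_x-g_{x'},\,P_x-P_{x'}\rangle}{\operatorname{osc}(g_x-g_{x'})},
\tag{1}
$$
where $0/0=0$. Thus $0\le\rho\le1$.

### A. Lower bound

**Theorem 1** (Lower bound). *Under (A1)–(A3),*
$$
\mathsf C_{\mathsf q,\delta}\ge\underline t_\delta\,C_{\mathsf q}
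\qquad\text{and}\qquad
C_{\mathsf q}\ge\rho^2/4 .
$$
*If $x,x'$ attain the maximum in (1), the covert rate $\underline t_\delta\rho^2/4$ is achievable using only the symbols $0,x,x'$.*

### B. Upper bound

**Theorem 2** (Upper bound). *Suppose that $P_x(y)\ge\omega>0$ for all $x,y$.*

*(a) Let $\mathcal D$ be a keyless code of any length, with all weights at most $w$, where $w\ge1$, and with maximal error probability $\varepsilon\le1/2$. Then*
$$
\log|\mathcal D|\le c_1\omega^{-5}(\rho+\varepsilon)^2\,w\log N+N\log(w+1).
$$

*(b) Consequently,*
$$
\mathsf C_{\mathsf q,\delta}\le c_1\omega^{-5}\,\bar t_\delta\,\rho^2\log N
\qquad\text{and}\qquad
C_{\mathsf q}\le c_1\omega^{-5}\rho^2\log N .
$$

For such channels, Theorems 1 and 2 together give
$$
\mathsf C_{\mathsf q,\delta}\le 4c_1\omega^{-5}\,\frac{\bar t_\delta}{\underline t_\delta}\,(\log N)\max_{x,x'}\mathsf C_{\mathsf q,\delta}(\{0,x,x'\}).
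\tag{2}
$$
Two remarks relate this to [1].

1. Three symbols cannot be replaced by two in (2). Let $\mathcal Y=\{0,1\}$. For $x=0,1,2$, take $P_x(1)=\frac14,\frac12,\frac34$ and $g_x(1)-g_x(0)=0,-2,-1$, respectively. The parameter (1) vanishes on $\{0,1\}$ and on $\{0,2\}$, so both binary-input covert capacities are zero. On the full alphabet, $\rho=1/4$ and the capacity is positive.

2. For $N=2$, put $h=g_1-g_0$. The PPM rate of [1] is $t_\delta\sup_{s\ge0}\{s\,\mathbb E_{P_1}h-\log\mathbb E_{P_0}e^{sh}\}$, which is at least $2t_\delta\rho^2$ by Hoeffding's lemma. Hence, under the hypothesis of Theorem 2, no binary-input code improves on PPM by more than a factor $c_1\omega^{-5}$, whatever the metric.

### C. Tightness for ternary-output channels

Let $\overline C_{\mathsf q}$ be the genie upper bound on $C_{\mathsf q}$ from [6, Theorem 1]. Its definition is recalled in Appendix A.

**Theorem 3.** *For every $N=2^L$ with $L\ge3$, there are a positive metric and a channel with $N$ inputs, three outputs and all transition probabilities at least $1/4$, such that the following hold for every symbol-blind warden and every $\delta>0$.*

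*(a) We have $\rho>0$ and*
$$
\mathsf C_{\mathsf q,\delta}/t_\delta\ge C_{\mathsf q}\ge\tfrac1{64}\rho^2\log_2N .
$$

*(b) For every sub-alphabet $\mathcal A$,*
$$
\mathsf C_{\mathsf q,\delta}(\mathcal A)\le c_2\frac{\log|\mathcal A|}{\log N}\,\mathsf C_{\mathsf q,\delta},
\qquad
C_{\mathsf q}(\mathcal A)\le c_2\frac{\log|\mathcal A|}{\log N}\,C_{\mathsf q}.
$$

*(c) The genie bound satisfies*
$$
\overline C_{\mathsf q}\ge\frac{N^2}{c_2\log N}\,C_{\mathsf q}.
$$

Consider symbol-blind wardens and any fixed $\omega\le1/4$. By (2) and part (b), the largest possible gain over the best three-symbol alphabet is $\Theta(\log N)$. For a matched decoder there is no such gain. On the channels of Theorem 3, the bound of Theorem 2 is within an absolute factor of the capacity, while the genie bound is too large by a factor $\Omega(N^2/\log N)$.

### D. Covert communication with zero undetected error

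The erasures-only metric equals $1$ when $P_x(y)>0$, and a fixed number in $(0,1)$ otherwise. Decoding then fails exactly when a second codeword is compatible with the output.

Let $V$ be any DMC in which every output is reachable, and let $C^{(\mathrm{eo})}(V)$ be its ordinary erasures-only capacity. Adjoin an innocent input whose output law $P_0$ has full support. Write $\mathsf C^{(\mathrm{eo})}_\delta(V,P_0)$ for the resulting covert erasures-only capacity.

**Theorem 4.** *For every such $V$, every symbol-blind warden and every $\delta>0$,*
$$
\min_{P_0\text{ of full support}}\mathsf C^{(\mathrm{eo})}_\delta(V,P_0)=t_\delta\,C^{(\mathrm{eo})}(V).
$$

This is an erasures-only counterpart of the classical identity $C(V)=\min_{P_0}\max_x\mathbb D(V(\cdot|x)\Vert P_0)$. The Sperner capacity of every directed graph is a limit of erasures-only capacities [21]. An extension of [1, Theorem 4] to all input alphabets would therefore also express every Sperner capacity as a limit of such formulas.

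## V. Proof of Theorem 1 (Lower Bound)

We first construct ordinary codes and then hide them with the key.

### A. Multilevel codes

**Lemma 2.** *Suppose that symbols $x(u)$, indexed by $u\in\{0,1\}^L$, satisfy $g_{x(u)}=g_{x(0)}+\sum_j u_jh_j$. Let $U$ be uniform on $\{0,1\}^L$, let $Y\sim P_{x(U)}$, and suppose that for every $j$,*
$$
\rho_j:=\frac{\mathbb E[h_j(Y)\mid U_j=1]-\mathbb E[h_j(Y)\mid U_j=0]}{\operatorname{osc}(h_j)}>0 .
$$
*Then these symbols achieve the ordinary rate $\frac14\sum_j\rho_j^2$.*

*Proof.* Send $u$ over two channel uses as $x(u),x(\bar u)$, where $\bar u$ is the bitwise complement. Denote the outputs by $Y,Y'$, and put
$$
\sigma_j=2u_j-1,\qquad T_j=\frac{h_j(Y)-h_j(Y')}{\operatorname{osc}(h_j)}\in[-1,1].
$$
Up to a term independent of $u$, the log-metric is $\frac12\sum_j\operatorname{osc}(h_j)\sigma_jT_j$. For uniform $u$, we have $\mathbb E[\sigma_jT_j]=\rho_j$.

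Fix $0<\xi<\min_j\rho_j/2$. For each level $j$, draw $\lceil e^{\ell(\rho_j-2\xi)^2/2}\rceil$ independent uniform sign words of length $\ell$. Use the product of these codebooks over $2\ell$ channel uses. Decoding succeeds if, at every level, the true word uniquely maximizes $\sum_i\sigma_{j,i}T_{j,i}$.

By the law of large numbers, the true score exceeds $\ell(\rho_j-\xi)$ with probability tending to one. Every other word is independent of the output. By Hoeffding's inequality, it reaches this score with probability at most $e^{-\ell(\rho_j-\xi)^2/2}$. A union bound shows that the average error probability vanishes. Expurgate half of the codewords and let $\xi\to0$. ∎

### B. Random extension of a code

Consider a constant-composition code and a distribution $\mu$ on $\mathcal X$. Let $\mathcal E\subseteq\mathcal X^n$ be a permutation-invariant event of positive probability on which every symbol occurs at least as often as it does in a codeword.

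Draw a word from $\mu^{\otimes n}(\cdot\mid\mathcal E)$. Append one common suffix to all codewords so that they acquire the composition of this word. Then apply one uniformly random permutation of the $n$ coordinates to all of them. We call the result a *random extension*. It has the same error probabilities as the original code, and each of its codewords has law $\mu^{\otimes n}(\cdot\mid\mathcal E)$.

We will use the expansion
$$
\mathbb D\big((1-a)Q_0+aQ_\nu\,\Vert\, Q_0\big)=\tfrac12a^2\chi_2(Q_\nu\Vert Q_0)+O(a^3),
\tag{3}
$$
which holds uniformly in $\nu$ as $a\to0$.

**Lemma 3.** $\mathsf C_{\mathsf q,\delta}\ge\underline t_\delta C_{\mathsf q}$.

*Proof.* Fix $0<R<C_{\mathsf q}$, and choose $\tau,\xi>0$ with $(1+N\xi)\tau<\underline t_\delta$. Let $\ell=\lfloor\tau\sqrt n\rfloor$. Take reliable constant-composition codes of length $\ell$ and size at least $e^{\ell R}$. Let $\ell_x$ be the number of occurrences of $x$ in a codeword.

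Set $\mu(x)=(\ell_x+\xi\ell)/n$ for $x\ne0$, and put the remaining mass on $0$. Let $\mathcal E$ be the event that each $x$ occurs at least $\ell_x$ times and that the weight is at most $w=(1+N\xi)\ell$. By Chebyshev's inequality, $p:=\mu^{\otimes n}(\mathcal E)\to1$.

Assign an independent random extension to each key. Every realization is reliable, so only covertness remains. Let $R_k$ be the warden's output law given key $k$, and let $\overline Q=\mathbb ER_k$. The law $(\sum_x\mu(x)Q_x)^{\otimes n}$ is a mixture that contains $\overline Q$ with weight $p$. The entropy of a two-component mixture exceeds the average of the entropies by at most $H_b(p)$. Hence (3) gives
$$
p\,\mathbb D(\overline Q\Vert Q_0^{\otimes n})
\le n\,\mathbb D\Big(\sum_x\mu(x)Q_x\Big\Vert Q_0\Big)+H_b(p)
\le\delta\Big(\frac{(1+N\xi)\tau}{\underline t_\delta}\Big)^2+o(1).
$$

Next, $R_k\le\Lambda Q_0^{\otimes n}$ pointwise, where $\Lambda=(\max_{x,z}Q_x(z)/Q_0(z))^w=e^{O(\sqrt n)}$ and $z$ ranges over the support of $Q_0$. Since $\mathbb D\le\chi_2$ and the $R_k$ are independent,
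$$
\mathbb E\,\mathbb D(\widehat Q^n\Vert\overline Q)
\le\frac1{|\mathcal K|}\sum_{\mathbf z:\,\overline Q(\mathbf z)>0}\frac{\mathbb E[R_1(\mathbf z)^2]}{\overline Q(\mathbf z)}
\le\frac{\Lambda}{|\mathcal K|}.
$$
Take $|\mathcal K|=\lceil n\Lambda\rceil$. For large $n$,
$$
\mathbb E\,\mathbb D(\widehat Q^n\Vert Q_0^{\otimes n})
=\mathbb E\,\mathbb D(\widehat Q^n\Vert\overline Q)+\mathbb D(\overline Q\Vert Q_0^{\otimes n})<\delta .
$$
Thus $\tau R$ is achievable. Let $\xi\to0$, $\tau\to\underline t_\delta$ and $R\to C_{\mathsf q}$. ∎

If $\rho>0$, apply Lemma 2 with $L=1$ to a maximizing pair $x,x'$ in (1). Then apply Lemma 3 to $\mathcal X$ and to $\{0,x,x'\}$. Restricting the alphabet cannot decrease $\underline t_\delta$, so Theorem 1 follows. ∎

## VI. Proof of Theorem 2 (Upper Bound)

Let $\mathcal D$ be as in part (a), and note that $d\le1/\omega$. Fix an output $y_0$ and define
$$
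\gamma_y(x)=g_x(y)-g_x(y_0),\qquad
\Gamma(\mathbf x)=\big(\gamma_y(x_i)\big)_{1\le i\le n,\ y\ne y_0}.
$$
For a nonempty subcode $\mathcal S$, write $b(\mathcal S)=b(\Gamma(\mathcal S))$, and let $\Delta(\mathcal S)$ be the $\ell_1$ diameter of $\Gamma(\mathcal S)$.

The decoder compares two words through the margin
$$
A(\mathbf x,\mathbf x',\mathbf y)=\sum_i\big(g_{x_i}(y_i)-g_{x_i'}(y_i)\big).
$$
Its oscillation as a function of $\mathbf y$ is
$$
\sum_i\operatorname{osc}(g_{x_i}-g_{x_i'})\le\|\Gamma(\mathbf x)-\Gamma(\mathbf x')\|_1 .
\tag{4}
$$
In particular, $\Gamma$ is injective on $\mathcal D$. Otherwise two codewords would have a constant margin, and one of them would never be decoded.

### A. Every subcode has small width

**Lemma 4.** *Put $\beta=(\rho+\varepsilon)/\omega^2$. Then $b(\mathcal S)\le\beta\Delta(\mathcal S)$ for every nonempty $\mathcal S\subseteq\mathcal D$.*

*Proof.* Write $\Delta=\Delta(\mathcal S)$. Let $a(\mathbf x,\mathbf x')$ be the mean of $A(\mathbf x,\mathbf x',\mathbf Y)$ when $\mathbf x$ is sent. By (1) and (4), for $\mathbf x,\mathbf x'\in\mathcal S$,
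$$
a(\mathbf x,\mathbf x')+a(\mathbf x',\mathbf x)
=\sum_i\langle g_{x_i}-g_{x_i'},P_{x_i}-P_{x_i'}\rangle\le\rho\Delta .
$$
Regard $a$ as a matrix. Then $\pi^{\mathsf T}a\pi\le\rho\Delta/2$ for every distribution $\pi$ on $\mathcal S$, and so $\max_\pi\min_\mu\mu^{\mathsf T}a\pi\le\rho\Delta/2$. The minimax theorem provides a distribution $\mu$ on $\mathcal S$ such that
$$
\mathbb E_{\mathbf X\sim\mu}\,a(\mathbf X,\mathbf x')\le\rho\Delta/2
\qquad\text{for every }\mathbf x'\in\mathcal S .
\tag{5}
$$

Draw $\mathbf X\sim\mu$ and, independently, uniform signs $\boldsymbol\sigma=(\sigma_{i,y})_{i,\,y\ne y_0}$. Given these, draw the $Y_i$ independently with laws
$$
P_{X_i}+\omega^2\sum_{y\ne y_0}\sigma_{i,y}(\mathbf 1_y-\mathbf 1_{y_0}),
$$
where $\mathbf 1_y$ is the point mass at $y$. These are probability distributions because $(d-1)\omega^2\le\omega$. Averaging over the signs shows that $\mathbf Y$, given $\mathbf X$, follows the true channel.

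Choose $\mathbf X'\in\mathcal S$, as a function of $\boldsymbol\sigma$ alone, to maximize $\langle\boldsymbol\sigma,\Gamma(\mathbf X')\rangle$. Then
$$
\mathbb E[A(\mathbf X,\mathbf X',\mathbf Y)\mid\mathbf X,\boldsymbol\sigma]
=a(\mathbf X,\mathbf X')+\omega^2\langle\boldsymbol\sigma,\Gamma(\mathbf X)-\Gamma(\mathbf X')\rangle .
$$
Since $\mathbf X$ is independent of $\boldsymbol\sigma$, (5) gives
$$
\mathbb EA(\mathbf X,\mathbf X',\mathbf Y)\le\rho\Delta/2-\omega^2b(\mathcal S).
$$

On the other hand, the margin is nonnegative whenever $\mathbf X$ is decoded correctly. Each codeword is decoded correctly for at least one output, so by (4) the margin is always at least $-\Delta$. Therefore $\mathbb EA(\mathbf X,\mathbf X',\mathbf Y)\ge-\varepsilon\Delta$. Combining the two estimates proves the lemma. ∎

### B. Each symbol is charged at few scales

Assume $|\mathcal D|\ge2$. Let $s_0=\max_{x,x',y}|\gamma_y(x)-\gamma_y(x')|>0$ and $s_j=2^{-j}s_0$. Give the innocent symbol mass $N$, and give every other symbol mass $1$. Let $v_y(x,s)$ be the total mass of
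$$
\{x':|\gamma_y(x')-\gamma_y(x)|\le s\}.
$$
For $j\ge0$, call $(x,y)$ *charged at scale $j$* if $v_y(x,2s_j)\ge2v_y(x,s_j/4)$.

**Lemma 5.** *The following hold for every $y\ne y_0$.*

1. *If $s_j/2<|\gamma_y(x)-\gamma_y(x')|\le s_j$, then $(x,y)$ or $(x',y)$ is charged at scale $j$.*
2. *The pair $(0,y)$ is never charged.*
3. *Every pair $(x,y)$ is charged at no more than $3\log_2(2N)$ scales.*

*Proof.* In the first statement, the balls of radius $s_j/4$ around the two points are disjoint. Both lie within distance $2s_j$ of either center. The center of the lighter ball is therefore charged.

The second statement holds because the total mass is $2N-1$, while every ball centered at the innocent symbol has mass at least $N$.

For the third, the ratios $v_y(x,s_{j-1})/v_y(x,s_{j+2})$ are all at least one, and their product over $j\ge0$ telescopes to at most $(2N)^3$. Each charged scale contributes a factor of at least two. ∎

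### C. Counting the codewords

Suppose first that $\beta\le1/(32c_0)$. Choose a constant-composition subcode $\mathcal S_0$ with $|\mathcal S_0|\ge|\mathcal D|/(w+1)^N$.

For $\mathbf x\in\mathcal S_0$, let $H_j$ count the coordinates $(i,y)$ for which $(x_i,y)$ is charged at scale $j$. This number is the same for all $\mathbf x\in\mathcal S_0$. By Lemma 5,
$$
\sum_{j\ge0}H_j\le3wd\log_2(2N).
\tag{6}
$$

We construct subcodes $\mathcal S_0\supseteq\mathcal S_1\supseteq\cdots$, with diameters $\Delta_j=\Delta(\mathcal S_j)$. If $\Delta_j=0$, set $\mathcal S_{j+1}=\mathcal S_j$. Otherwise, apply Lemma 1 to $\Gamma(\mathcal S_j)$ with $r^2=s_j\Delta_j/128$. Let $\mathcal S_{j+1}$ consist of the words in the most populated translate. By Lemma 4,
$$
\log\frac{|\mathcal S_j|}{|\mathcal S_{j+1}|}\le128c_0\beta^2\frac{\Delta_j}{s_j}.
\tag{7}
$$

For $\mathbf x,\mathbf x'\in\mathcal S_{j+1}$, we can write
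$$
\mathbf h:=\Gamma(\mathbf x)-\Gamma(\mathbf x')=\mathbf u+\mathbf v,
\qquad
\|\mathbf u\|_1\le2c_0\beta\Delta_j,\quad\|\mathbf v\|_2\le2r .
$$
In each coordinate, $|h|\le2|u|$ or $|h|\le2|v|$. A coordinate with $|h|>s_j$ therefore satisfies $|h|\le2|u|+4v^2/s_j$. Together, these coordinates contribute to $\|\mathbf h\|_1$ at most
$$
4c_0\beta\Delta_j+16r^2/s_j\le\Delta_j/4 .
$$
For each $l\ge j$, Lemma 5 shows that at most $2H_l$ coordinates satisfy $s_l/2<|h|\le s_l$. It follows that
$$
\Delta_{j+1}\le\frac{\Delta_j}4+2\sum_{l\ge j}s_lH_l .
$$
Dividing by $s_{j+1}=s_j/2$ gives
$$
\frac{\Delta_{j+1}}{s_{j+1}}\le\frac12\,\frac{\Delta_j}{s_j}+4\sum_{l\ge j}2^{j-l}H_l .
$$
Two codewords differ in at most $2w$ positions, so $\Delta_0/s_0\le2wd$. Summing the recursion and using (6), we obtain
$$
\sum_{j\ge0}\frac{\Delta_j}{s_j}\le\frac{2\Delta_0}{s_0}+16\sum_{l\ge0}H_l\le52\,wd\log_2(2N).
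$$
In particular, $\Delta_j\to0$. Since $\mathcal D$ is finite and $\Gamma$ is injective on it, $\mathcal S_j$ is eventually a singleton. Summing (7) gives
$$
\log|\mathcal S_0|\le128\cdot52\,c_0\beta^2\,wd\log_2(2N).
$$
As $\beta^2d\le\omega^{-5}(\rho+\varepsilon)^2$, this proves part (a) in the present case.

Suppose now that $\beta>1/(32c_0)$. The output law of every codeword has divergence at most $w\log(1/\omega)$ from $P_0^{\otimes n}$. Fano's inequality yields
$$
\log|\mathcal D|\le2\big(w\log(1/\omega)+\log2\big)\le\frac{4w}{\omega}\le4(32c_0)^2\,\omega^{-5}(\rho+\varepsilon)^2w .
$$
This completes part (a).

### D. Applying the covertness constraint

The following estimate is standard [3], [4]. It does not use $\omega$.

**Lemma 6.** *Fix $\xi>0$ and a $\delta$-covert sequence of codes. For all large $n$, some key has at least $|\mathcal M|/n$ codewords of weight at most $(\bar t_\delta+\xi)\sqrt n$.*

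*Proof.* Let $na$ be the average weight, and let $\nu$ be the average composition of the nonzero symbols. Subadditivity of entropy and convexity of divergence give
$$
\delta+o(1)\ge n\,\mathbb D\big((1-a)Q_0+aQ_\nu\Vert Q_0\big).
$$
By (A1) and Pinsker's inequality, $a=O(n^{-1/2})$. Then (3) gives $na\le(\bar t_\delta+o(1))\sqrt n$. By Markov's inequality, the fraction of codewords that meet the stated weight bound stays bounded away from zero. Some key has at least this fraction. ∎

Removing codewords cannot increase the maximal error probability. Applying part (a) to the subcode from Lemma 6, and letting $n\to\infty$ and then $\xi\to0$, proves the covert bound in part (b). Taking $w=n$ in part (a) proves the bound on $C_{\mathsf q}$. ∎

## Appendix A: Proof of Theorem 3

### The channel and the metric

Let $\mathcal X=\{0,1\}^L$, with the all-zero string innocent, and let $\mathcal Y=\{+,-,\circ\}$. Put $B=N^2$ and $\eta=B^{-L}/4$. For $x=(u_1,\ldots,u_L)$, define
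$$
P_x(\circ)=\lambda_x=\frac14+\eta\sum_{j=1}^Lu_jB^{L-j},
\qquad
P_x(+)=P_x(-)=\frac{1-\lambda_x}2 .
$$
Since $1/4\le\lambda_x\le1/2$, every transition probability is at least $1/4$. Define the metric by
$$
g_x=\sum_{j=1}^Lu_j(4B)^{-j}f_j,
\qquad
f_j(\pm)=\pm1,\quad f_j(\circ)=B^{j-L}.
$$

Suppose that $x$ and $x'$ first differ at level $j$, where $x'$ has the bit $1$. Let $h=g_{x'}-g_x$, so that $h(-)=-h(+)$. Bounding the later levels by geometric series gives
$$
\tfrac67\le\frac{h(+)}{(4B)^{-j}}\le\tfrac87,
\qquad
\tfrac23\le\frac{h(\circ)}{4^{-j}B^{-L}}\le\tfrac43 .
$$
From these bounds, and the same estimate for $\lambda$,
$$
\tfrac12B^{j-L}\le\frac{h(\circ)}{h(+)}\le2B^{j-L},
\qquad
\tfrac12\eta B^{L-j}\le\lambda_{x'}-\lambda_x\le2\eta B^{L-j}.
\tag{8}
$$
Also, $\langle h,P_{x'}-P_x\rangle=h(\circ)(\lambda_{x'}-\lambda_x)$ and $\operatorname{osc}(h)\ge2h(+)$. Therefore
$$
0<\rho\le2\eta .
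\tag{9}
$$

### Parts (a) and (b)

Apply Lemma 2 with $h_j=(4B)^{-j}f_j$. Changing $u_j$ from $0$ to $1$ raises the mean of $f_j(Y)$ by $\eta$, and $\operatorname{osc}(f_j)=2$. Thus $\rho_j=\eta/2$ at every level. Lemmas 2 and 3 give
$$
\mathsf C_{\mathsf q,\delta}/t_\delta\ge C_{\mathsf q}\ge L\eta^2/16 .
\tag{10}
$$
Together with (9), this proves (a).

Restricting the alphabet cannot increase $\rho$. By Theorem 2 and (9), both $\mathsf C_{\mathsf q,\delta}(\mathcal A)/t_\delta$ and $C_{\mathsf q}(\mathcal A)$ are at most
$$
4^6c_1\eta^2\log|\mathcal A| .
\tag{11}
$$
For the ordinary capacity, any member of $\mathcal A$ can serve as the symbol $0$ in Theorem 2. Comparing (10) with (11) proves (b).

### Part (c)

By [6, Eqs. (12)–(13)],
$$
\overline C_{\mathsf q}=\max_{P_X}\min I(X;G).
$$
The minimum is over extensions $P_{YG|X}$ of the channel, with $G$ finite, that have the following property. For every $P_{U|XG}$, let $\widetilde X$ be a conditionally independent copy of $X$ given $(U,G)$, and draw $Y$ from $P_{Y|XG}$. Then $\mathbb E[g_{\widetilde X}(Y)-g_X(Y)]\ge0$.

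Take $X$ uniform and fix any such extension. Write $P_{x,s}$ for the law of $Y$ given $X=x$ and $G=s$. If $(x,s)$ and $(x',s)$ both have positive probability, then
$$
\langle g_{x'}-g_x,\,P_{x',s}-P_{x,s}\rangle\le0 .
\tag{12}
$$
To see this, let $U$ reveal $X$, except on an event made of equal small masses from $(x,s)$ and $(x',s)$. The expectation above is then a negative multiple of the left side of (12).

Write $I=I(X;G)=\theta^2N^2\eta^2$ with $\theta\ge0$. By (11), it suffices to prove $\theta>10^{-3}$. Suppose instead that $\theta\le10^{-3}$.

Put $D_x=\mathbb D(P_{G|X=x}\Vert P_G)$, so that $\sum_xD_x=NI$. The values of $G$ that are impossible under $x$ have $P_G$-probability at most $D_x$. Hence the values possible under *every* input have probability at least $1-NI>0$. Let $\pi$ be $P_G$ conditioned on these values, and put $\widetilde P_x=\sum_s\pi(s)P_{x,s}$. Averaging (12) gives
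$$
\langle g_{x'}-g_x,\widetilde P_{x'}-\widetilde P_x\rangle\le0
\qquad\text{for all }x,x'.
\tag{13}
$$
By Pinsker's inequality and $N^3\eta\le1/4$,
$$
e_x:=\|\widetilde P_x-P_x\|_1\le2NI+\sqrt{2D_x}\le\theta\eta+\sqrt{2D_x}\le2\theta N^2\eta .
\tag{14}
$$

Set $\phi_x=\widetilde P_x(+)-\widetilde P_x(-)$, so that $|\phi_x|\le e_x$. List the $N/2$ symbols with $u_L=0$ in lexicographic order. Consecutive symbols $x<x'$ first differ at a level $j\le L-1$. By (8), (13) and (14),
$$
\phi_x-\phi_{x'}
\ge\frac{h(\circ)}{h(+)}\big(\lambda_{x'}-\lambda_x-e_x-e_{x'}\big)
\ge\frac\eta4-\frac2B\cdot4\theta N^2\eta
\ge\frac\eta8 .
$$

Some $x$ among the first $N/8$ symbols of the list has $D_x\le8I$, and so does some $x'$ among the last $N/8$. These two symbols are at least $N/4$ steps apart. By (14), both $e_x$ and $e_{x'}$ are at most $5\theta N\eta$. Hence
$$
N\eta/32\le\phi_x-\phi_{x'}\le10\theta N\eta .
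$$
This forces $\theta\ge1/320$, a contradiction. ∎

## Appendix B: Proof of Theorem 4

Write $C=C^{(\mathrm{eo})}(V)$. Lemma 3 gives $\mathsf C^{(\mathrm{eo})}_\delta(V,P_0)\ge t_\delta C$ for every $P_0$ of full support. We find a $P_0$ for which the reverse inequality holds. The idea is to fill the innocent positions of a covert code with a second code whose output imitates $P_0$.

**Concatenation.** Let $\mathcal D$ be a code with maximal erasure probability $\varepsilon$. As $J\to\infty$, there are subcodes of $\mathcal D^J$ with vanishing maximal erasure probability and log-size
$$
J\big((1-\varepsilon)\log|\mathcal D|-o(1)\big).
\tag{15}
$$
Indeed, with high probability at least $(1-\varepsilon-o(1))J$ blocks are compatible with only one word of $\mathcal D$. An independent uniform element of $\mathcal D^J$ agrees with each such block with probability $1/|\mathcal D|$. Random coding and expurgation give (15). In particular, every length-$\ell$ code for $V$ satisfies
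$$
(1-\varepsilon)\log|\mathcal D|\le\ell C .
\tag{16}
$$

**Choice of $P_0$.** Take reliable constant-composition codes $\mathcal I_\ell$ for $V$ whose rates tend to $C$. Along a subsequence, their compositions converge to some $P^*$.

Symbols outside the support of $P^*$ occupy $o(\ell)$ positions, so they form only $e^{o(\ell)}$ patterns. Keep the words with the most common pattern and delete those positions. We may thus assume that $\mathcal I_\ell$ uses only the support of $P^*$. Set $P_0=P^*V$.

This law has full support. Otherwise, choose $y$ with $P_0(y)=0$ and an input $x$ with $V(y|x)>0$. Divide time into frames of length $v$, and place one $x$ in each frame. Its position is revealed by the output $y$ with probability $V(y|x)$. As in (15), these positions carry $V(y|x)\log v$ nats per frame with vanishing erasure probability. Fill the remaining positions with a word of $\mathcal I_\ell$. The resulting rate tends to
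$$
\frac{(v-1)C+V(y|x)\log v}{v},
$$
which exceeds $C$ for large $v$. This contradicts (16).

**Filling the innocent positions.** Let $\mathcal D$ be a code for $(V,P_0)$ with length $n$, constant weight $w<n$, and maximal erasure probability $\varepsilon$. We claim that
$$
(1-\varepsilon)\log|\mathcal D|\le wC .
\tag{17}
$$

Fix $\xi>0$, and let $\ell\to\infty$ along our subsequence. Put $J=\lceil(1+\xi)\ell/(n-w)\rceil$, and take an outer code in $\mathcal D^J$ as in (15). Each outer word has exactly $J(n-w)$ zeros.

With probability tending to one, an i.i.d. $P^*$ word of length $J(n-w)$ contains every symbol at least as often as a word of $\mathcal I_\ell$ does. Form a random extension of $\mathcal I_\ell$ to this length, as in Section V-B. The law of each extended word is within $o(1)$ of i.i.d. $P^*$ in total variation. For each outer word and each extended inner word, write the inner word into the zeros of the outer word. This gives a code for $V$ of length $Jn$.

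An erasure in this code implies one of two events:

1. Another inner word, combined with the transmitted outer word, is compatible with the output.
2. Another outer word is compatible with the output on its nonzero positions.

The first event has vanishing probability because $\mathcal I_\ell$ is reliable. Since $P_0$ has full support, the second is exactly the erasure event of the outer code on $(V,P_0)$. Averaged over the extension, the output law is within $o(1)$ of the law produced by the outer word on that channel. The second event therefore also has vanishing probability.

Fix a good extension, expurgate half of the codewords, and apply (16). We obtain
$$
J(1-\varepsilon)\log|\mathcal D|+\ell C\le JnC+o(J).
$$
Divide by $J$, use $\ell/J\to(n-w)/(1+\xi)$, and let $\xi\to0$. This proves (17).

Finally, consider a reliable $\delta$-covert sequence for $(V,P_0)$ and any $\xi>0$. By Lemma 6, for large $n$ some key has a constant-weight subcode of size at least $|\mathcal M|/n^2$ and weight at most $(t_\delta+\xi)\sqrt n$. Applying (17), and letting $n\to\infty$ and then $\xi\to0$, gives $\mathsf C^{(\mathrm{eo})}_\delta(V,P_0)\le t_\delta C$. ∎

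## References

[1] Q. Zhang and V. Y. F. Tan, "Covert communication with mismatched decoders," arXiv:2111.05665, 2021.

[2] B. A. Bash, D. Goeckel, and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, vol. 31, 2013.

[3] L. Wang, G. W. Wornell, and L. Zheng, "Fundamental limits of communication with low probability of detection," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[4] M. R. Bloch, "Covert communication over noisy channels: A resolvability perspective," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[5] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[6] A. Somekh-Baruch, "Upper bounds on the mismatched reliability function and capacity using a genie receiver," arXiv:2203.08524, 2022.

[7] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[8] W. Bednorz and R. Latała, "On the boundedness of Bernoulli processes," *Ann. of Math.*, vol. 180, 2014.

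[9] J. Fakcharoenphol, S. Rao, and K. Talwar, "A tight bound on approximating arbitrary metrics by tree metrics," *J. Comput. Syst. Sci.*, vol. 69, 2004.

[10] I. Csiszár and P. Narayan, "Channel capacity for a given decoding metric," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

[11] A. Lapidoth, "Mismatched decoding and the multiple-access channel," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[12] H. Imai and S. Hirakawa, "A new multilevel coding method using error-correcting codes," *IEEE Trans. Inf. Theory*, vol. 23, 1977.

[13] J. Scarlett, A. Somekh-Baruch, A. Martinez, and A. Guillén i Fàbregas, "A counter-example to the mismatched decoding converse for binary-input discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[14] A. Ganti, A. Lapidoth, and İ. E. Telatar, "Mismatched decoding revisited: General alphabets, channels with memory, and the wide-band limit," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

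[15] E. Asadi Kangarshahi and A. Guillén i Fàbregas, "A single-letter upper bound to the mismatch capacity," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[16] A. Somekh-Baruch, "A single-letter upper bound on the mismatch capacity via multicast transmission," arXiv:2007.14322, 2020.

[17] J. Liu, "Minoration via mixed volumes and Cover's problem for general channels," *Probab. Theory Related Fields*, vol. 183, 2022.

[18] J. Scarlett, A. Guillén i Fàbregas, A. Somekh-Baruch, and A. Martinez, "Information-theoretic foundations of mismatched decoding," *Found. Trends Commun. Inf. Theory*, vol. 17, 2020.

[19] J. Scarlett, "Diagnosing the refuted mismatched decoding converse for binary-input channels," arXiv:2609.28109, 2026.

[20] F. Molina and A. Guillén i Fàbregas, "Mismatch capacity under stochastic decoding," arXiv:2604.17964, 2026.

[21] C. Bunte, A. Lapidoth, and A. Samorodnitsky, "The zero-undetected-error capacity approaches the Sperner capacity," *IEEE Trans. Inf. Theory*, vol. 60, 2014.
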